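# Recovering the Latent OTUs of Poisson Hierarchical Indian Buffet Processes, With a Sharp Threshold for Hierarchical Species Sampling Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the latent layer of a Poisson Hierarchical Indian Buffet Process (PHIBP) can be learned from the species counts of one metacommunity, with all Lévy measures unknown. For two or more groups the answer is an integral test on the top-level Laplace exponent, $\int^\infty du/(u^2\Psi_0'(u))<\infty$. If the test holds, the data determine the growth of every Laplace exponent in the hierarchy up to one common scale. If it fails, there are models with almost identical laws at infinite sequencing depth whose numbers of latent OTUs differ by an unbounded factor. Generalized gamma top levels pass the test and gamma top levels fail it. Under a mild regularity condition, one explicit estimator works all the way to the threshold. It uses only the order in which two groups discover species, and it also counts the tables of a hierarchical Pitman–Yor process. We deduce consistent recovery of OTU frequencies, of the relative number of unseen OTUs and, as groups are added, of the species allocation process.

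## 1. Introduction

Hierarchical models for grouped counts rest on a layer that is usually not observed. In the PHIBP of James, Lee and Pandey [13], each species count is a sum over latent operational taxonomic units (OTUs). In the hierarchical Dirichlet process (HDP) [22] and the hierarchical Pitman–Yor process [21], these units are called tables. The work [13] makes them an object of inference, through its species allocation process, its prediction rule for new OTUs and its proposals for strain-level analysis. Those calculations take the Lévy measures, or a parametric family for them, as given. We ask whether the counts themselves determine this layer.

The closest earlier result is Theorem 2.6 of Catalano and Del Sole [4], which identifies the Lévy measures of a hierarchical completely random vector from its *law*, up to scale. That addresses independent replicates of the whole hierarchy, whereas a survey provides one realization. The works [2, 3, 5] obtain the growth of cluster counts from given priors, which is the forward version of our problem. Nguyen [16] recovers the base measure of an HDP as the number of groups increases, and [1, 6] estimate the index of a single Pitman–Yor process. To our knowledge, neither a criterion for learning the latent layer from one realization nor a distribution-free estimator of its size has been given.

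Our starting point has relatives in other fields. Two durations sharing a frailty identify their baseline hazards [11], an Archimedean generator can be estimated from ranks [7], and additive scales can be built by repeated concatenation [15]. The new difficulty is that each abundance scale holds only finitely many species, however deeply one sequences. Errors accumulate over infinitely many scales, and the threshold records whether they stay bounded.

Section 2 formulates the question. Section 3 gives the threshold and Section 4 the estimator. Proofs are in the Appendix. We write $[n]=\{1,\dots,n\}$, and $C$ denotes a constant that may change from line to line.

## 2. The Latent Layer of a Microbiome Count Table

### 2.1. The Hierarchy Along a Sequencing Run

All Lévy measures below live on $(0,\infty)$, integrate $\min(1,s)$ and have infinite mass. With $F_0$ non-atomic, the PHIBP is built from the completely random measures
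$$B_0=\sum_l\lambda_l\delta_{Y_l}\sim\mathrm{CRM}(\tau_0,F_0),\qquad B_j\mid B_0\overset{ind}\sim\mathrm{CRM}(\tau_j,B_0),\quad j\in[J].$$
The Laplace exponents are $\Psi_0(u)=\int(1-e^{-u\lambda})\tau_0(d\lambda)$ and $\psi_j(t)=\int(1-e^{-ts})\tau_j(ds)$.

Each jump $s$ generating $B_j$ is an OTU. It produces reads as a Poisson process of rate $s$ in the sampling effort $t$, which is $\sum_i\gamma_{i,j}$ in [13]. Only the species of a read is recorded. Let $\mathbb P$ be the law of these records for all groups and all $t\ge0$. A count table at effort $t$ yields the records up to $t$ by giving the reads independent uniform time stamps.

Let $K_j(t)$ be the number of species seen in group $j$ by effort $t$. Let $X_{j,l}(t)$ be the number of OTUs of species $Y_l$ that have produced a read there, and put $\xi_j(t)=\sum_lX_{j,l}(t)$. The array $(X_{j,l})$ is the allocation process of [13]. By Poisson marking,
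$$X_{j,l}(t)=\Pi_{j,l}(\psi_j(t)),\tag{2.1}$$
where, given $B_0$, the $\Pi_{j,l}$ are independent Poisson processes of rates $\lambda_l$. Hence the species of successive OTUs are i.i.d. from $\bar B_0=B_0/B_0(\Omega)$, and
$$\xi_j(t)/\psi_j(t)\to B_0(\Omega)\quad\text{a.s.}\tag{2.2}$$

### 2.2. What One Metacommunity Can Determine

One realization distinguishes two laws with certainty exactly when they are mutually singular. We therefore call a PHIBP **rigid** if, for every PHIBP whose law $\tilde{\mathbb P}$ is not singular to $\mathbb P$, there is $c\in(0,\infty)$ such that
$$\tilde\psi_j(t)\sim c\,\psi_j(t)\quad(j\in[J]),\qquad\tilde\Psi_0(cu)\sim\Psi_0(u),\qquad t,u\to\infty.$$
The constant is needed because dividing $B_0$ by $c$ and multiplying each $\tau_j$ by $c$ leaves $\mathbb P$ unchanged.

**Remark 2.1.** One group does not suffice for any of the top levels fitted in [13]. Let $\tau_0$ be generalized gamma (GG), with density $\theta_0\lambda^{-1-\alpha_0}e^{-\zeta_0\lambda}/\Gamma(1-\alpha_0)$, where $\alpha_0=0$ is the gamma case. Take $\gamma\in(\alpha_0,1)$ and $\chi(u)=(\zeta_0+u)^\gamma-\zeta_0^\gamma$. Then $\Psi_0=\tilde\Psi_0\circ\chi$ with $\tilde\Psi_0$ of GG type. For $J=1$, the pair $(\tilde\Psi_0,\chi\circ\psi_1)$ gives the same law as $(\Psi_0,\psi_1)$, although $\chi\circ\psi_1\sim\psi_1^\gamma$. This is the familiar composition rule behind coagulation–fragmentation duality [12, 17].

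### 2.3. An Integral Test

Define
$$m(u)=u\Psi_0'(u)=\int u\lambda e^{-u\lambda}\tau_0(d\lambda),\qquad R=\int_1^\infty\frac{du}{u\,m(u)}.$$
When $\sum_j\psi_j(t)=u$, the quantity $m(u)$ is the expected number of species represented by exactly one OTU.

We call $m$ **regular** if $\inf_{1\le u\le v}m(v)/m(u)>0$. This holds if $m$ is regularly varying with positive index. It also holds if $\tau_0$ has density $k(\lambda)/\lambda$ with $k$ nonincreasing, since then $m(u)=\int_0^\infty e^{-x}k(x/u)\,dx$ is nondecreasing. In particular it holds for the gamma, stable and GG families.

## 3. The Rigidity Threshold for the PHIBP

Our first main result allows an arbitrary top-level Lévy measure and places no restriction on the competing PHIBP.

**Theorem 3.1.** *Let $2\le J<\infty$. Every PHIBP with top level $\tau_0$ is rigid if and only if $R<\infty$. More precisely:*

1. **Convergent Case.** *If $R<\infty$, the PHIBP is rigid for all $\tau_1,\dots,\tau_J$.*
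2. **Divergent Case.** *Let $R=\infty$, and let $\tau_1,\dots,\tau_J$ be gamma Lévy measures. For every $\varepsilon>0$ there is a PHIBP with*
$$d_{TV}(\mathbb P,\tilde{\mathbb P})\le\varepsilon\qquad\text{and}\qquad\tilde\psi_j(t)/\psi_j(t)\to0\quad\text{for all }j\in[J].$$
3. **Generalized Gamma Groups.** *If $R=\infty$ and $m$ is regular, item 2 holds for arbitrary GG measures $\tau_1,\dots,\tau_J$.*

In items 2 and 3, consider any estimator whose ratio to $\xi_j(t)$ has a positive limit almost surely under $\mathbb P$. By (2.2), under $\tilde{\mathbb P}$ that ratio tends to infinity with probability at least $1-\varepsilon$.

### 3.1. Special Cases and Connections to the HDP

[Generalized gamma case:] If $\alpha_0>0$, then $m(u)\sim\theta_0u^{\alpha_0}$ and $R<\infty$.

[Gamma case:] Here $m(u)\to\theta_0$ and $R=\infty$. The normalized gamma–gamma model is an HDP with a gamma hyperprior on its concentration [4, Proposition 3.3]. Even with infinite samples, this HDP is therefore arbitrarily close in total variation to a hierarchical model with $o(\log n)$ tables among $n$ customers.

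[The boundary:] For $\tau_0(d\lambda)=\lambda^{-1}(\log1/\lambda)^\gamma d\lambda$ on $(0,1)$, with $\gamma\ge0$, we have $\Psi_0(u)\asymp(\log u)^{1+\gamma}$. The test holds exactly when $\gamma>1$.

### 3.2. Interpretation in the Microbiome Setting

About $m(u)$ species carry information on whether the number of OTUs has doubled from level $u$. They determine the logarithm of that ratio with variance of order $1/m(u)$, and $R$ adds these variances over successive doublings.

The GG prior is preferred in [13] because it fits rare species better. Theorem 3.1 shows a further difference. If the metacommunity is of GG type, the order of growth of OTU richness is determined by the data. If it is of gamma type, with gamma or GG groups, that order depends on the assumed form of the Lévy measures, for every finite number of groups.

## 4. Recovery of the Species Allocation Process

### 4.1. The Pooling Estimator

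List the species of two groups in order of first appearance. Let $k\oplus k'$ be the size of the union of the first $k$ entries of list 1 and the first $k'$ entries of list 2. Pooling two samples adds their hidden sizes, so $k\oplus k$ species should correspond to twice as many OTUs as $k$ species. Put
$$k_0=1,\qquad k_{i+1}=\max(k_i+1,\ k_i\oplus k_i).$$
For $k_i\le k<k_{i+1}$, start with $x=k_i$ and run through $r=1,\dots,i$. If $x\oplus k_{i-r}\le k$, set $e_r=1$ and replace $x$ by $x\oplus k_{i-r}$. Otherwise set $e_r=0$. Define
$$\hat n(k)=2^i\Big(1+\sum_{r=1}^ie_r2^{-r}\Big),\qquad\hat n(0)=0.$$

There are no tuning parameters, and only the first $k$ entries of each list are used. If the two richest groups of a table supply the lists, $\hat n$ is computable for every $k$ up to the richness of the second.

The next result involves no prior.

**Theorem 4.1.** *Let $p=(p_l)$ be a probability distribution with infinite support. Suppose that $m_p(u)=\sum_lup_le^{-up_l}$ is regular and $\int_1^\infty du/(u\,m_p(u))<\infty$. Build $\hat n$ from the orders of first appearance in two independent i.i.d. sequences from $p$. There is a random variable $\Lambda\in(0,\infty)$ such that, for any i.i.d. sequence from $p$ on the same probability space, with $D_n$ distinct values among its first $n$ terms,*
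$$\hat n(D_n)/n\to\Lambda\quad\text{a.s.}$$

In every hierarchical species sampling model [2], the labels of successive tables are i.i.d. from the top-level measure. When that measure satisfies the hypothesis and each group opens infinitely many tables, Theorem 4.1 counts the tables up to a common factor, whatever the seating rules. This includes Pitman–Yor top levels with discount $\alpha>0$, for which the ranked weights are of order $l^{-1/\alpha}$ [18, Chapter 3], so that $m_p(u)\asymp u^\alpha$.

### 4.2. Unseen OTUs and the Allocation Process

**Corollary 4.1.** *Consider a PHIBP with $J\ge2$, $m$ regular, $R<\infty$ and arbitrary group-level Lévy measures. The following hold almost surely for each fixed $j$.*

1. **OTU Richness.** *$\hat n(K_j(t))/\xi_j(t)\to\Lambda\in(0,\infty)$, with the same $\Lambda$ for all groups.*
2. **OTU Frequencies and Unseen OTUs.** *Among Laplace exponents equal to $1$ at $1$, let $\hat\psi_t$ minimize, to within $1/t$, the uniform distance on $[0,1]$ to $z\mapsto\hat n(K_j(zt))/\hat n(K_j(t))$. For each integer $c\ge1$ and each $b>1$,*
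$$\frac{|\hat\psi_t^{(c)}(1)|}{c!}-\frac{\int(ts)^ce^{-ts}\tau_j(ds)}{c!\,\psi_j(t)}\to0,\qquad\hat\psi_t(b)-\frac{\xi_j(bt)}{\xi_j(t)}\to0.$$
3. **The Allocation Process.** *Suppose further groups are added. Let $\hat p$ be the empirical distribution of the species of the first reads of groups $1,\dots,J$, and let $k_J^*$ be the size of its support. Put $\hat X_{j,l}(t)=J\hat p_l\,\hat n(K_j(t))/\hat n(k_J^*)$. As $J,t\to\infty$ at any relative speed,*
$$\frac1{\xi_j(t)}\sum_l|\hat X_{j,l}(t)-X_{j,l}(t)|\to0.$$

The first limit in item 2 recovers the law $\mathrm{MtP}(\tau_j,t)$ of the latent OTU counts in [13]. The second is an extrapolation in the manner of Good and Toulmin [9], for units that are never observed.

**Remark 4.1.** For fixed $J$ the factor $\Lambda$ cannot be removed, even if the Lévy measures have known densities. Given all the local rates, the $\lambda_l$ are then independent with continuous laws. So $B_0(\Omega)$ has an atomless conditional law given the data, and (2.2) rules out a ratio-consistent estimator of $\xi_j(t)$.

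### 4.3. The Posterior in the Generalized Gamma Case

Pooling also gives a frequentist guarantee for the posterior computed in [13].

**Proposition 4.1.** *Let $J\ge2$, let all levels be GG with $\zeta_j=1$, and give the $\alpha_j$ and $\theta_j$ independent logit-normal and log-normal priors. Suppose the table is observed at common effort $t$ under a parameter with all $\alpha_j^*\in(0,1)$. Put $\kappa=\alpha_0^*\min_{j\in[J]}\alpha_j^*$ and $\delta_t=t^{-\kappa/2}\sqrt{\log t}$. For some $A<\infty$, the posterior probability of $\{\max_{0\le j\le J}|\alpha_j-\alpha_j^*|>A\delta_t\}$ tends to zero in probability.*

## 5. Extensions

In a deeper hierarchy, (2.1) holds below each node, with $\psi_j$ replaced by a composition of exponents. Two groups thus discover species in conditionally independent size-biased orders of the measure at their last common ancestor. Theorem 4.1 applies at every such node whose weights satisfy its hypothesis.

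Regularity is not needed for the equivalence in Theorem 3.1, and we do not know whether a single estimator can dispense with it. The results are asymptotic and concern OTUs as the model defines them. Whether these units correspond to biological strains is a separate, empirical question.

## Appendix A. Proofs and discussions

Since $\Psi_0'$ decreases,
$$\frac1{2m(u)}\le\int_u^{2u}\frac{dx}{x\,m(x)}\le\frac1{m(2u)}.\tag{A.1}$$
So for any $u>0$, $R<\infty$ is equivalent to $\sum_i1/m(2^iu)<\infty$, and it forces $m\to\infty$.

Write $\mathsf H^2(\mu,\tilde\mu)=\int(\sqrt{d\mu}-\sqrt{d\tilde\mu})^2$. This does not increase under Markov kernels. For probability measures it is subadditive over products and at most $2d_{TV}$. Poisson laws with $\sigma$-finite intensities $\mu,\tilde\mu$ have Hellinger affinity $\exp(-\mathsf H^2(\mu,\tilde\mu)/2)$; see [20]. They are therefore singular if $\mathsf H(\mu,\tilde\mu)=\infty$, and their total variation distance is at most $\mathsf H(\mu,\tilde\mu)$.

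We also use Schur's test. If $|\langle h_n,h_{n'}\rangle|\le c_nc_{n'}\varrho^{|n-n'|}$ with $\varrho<1$, then
$$\Big\|\sum_nb_nh_n\Big\|^2\le\frac{1+\varrho}{1-\varrho}\sum_nb_n^2c_n^2.\tag{A.2}$$

### A.1. Results in Section 3

**Proof of Theorem 3.1, item 1.** Let $\tilde{\mathbb P}$ be non-singular to $\mathbb P$. It suffices to treat groups 1 and 2, since group 1 can be paired with any other. Put $g_j=\tilde\psi_j\circ\psi_j^{-1}$.

To a species first read at efforts $(t_1,t_2)$, attach the point $(U,V)=(\psi_1(t_1),\psi_2(t_2))$. Under the two laws these points form Poisson processes. By (2.1) their intensities satisfy
$$\mu\{U\le u\text{ or }V\le v\}=\Psi_0(u+v),\qquad\tilde\mu\{U\le u\text{ or }V\le v\}=\tilde\Psi_0(g_1(u)+g_2(v)).$$
Non-singularity gives $h:=\mathsf H(\mu,\tilde\mu)<\infty$. From $|a^2-b^2|\le2b|a-b|+(a-b)^2$ we get, for $f\ge0$,
$$\int f\,d|\tilde\mu-\mu|\le2h\|f\|_{L^2(\mu)}+h^2\|f\|_\infty.\tag{A.3}$$

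*Step 1: one scale.* Fix an integer $q\ge0$. For $v>0$ put $w=(q+1)v$ and
$$S=\{U>w,\ V\le v\},\qquad S'=\{qv<U\le w,\ V>v\}.$$
Both sets have $\mu$-mass
$$\Delta=\Psi_0(w+v)-\Psi_0(w)\ge v\Psi_0'(w+v)=m((q+2)v)/(q+2).$$
By (A.3), $d_q(v):=|\tilde\mu-\mu|(S\cup S')/\Delta\to0$ as $v\to\infty$.

Let $x=g_1(qv)+g_2(v)$, $y=g_1(w)$ and $z=y+g_2(v)\ge x$. Then $\tilde\mu(S)=\tilde\Psi_0(z)-\tilde\Psi_0(y)$ and $\tilde\mu(S')=\tilde\Psi_0(z)-\tilde\Psi_0(x)$. By concavity, the chord of $\tilde\Psi_0$ between $x$ and $y$ is at least as steep as the chord between $y$ and $z$. So for large $v$,
$$\left|\frac{g_1((q+1)v)-g_1(qv)}{g_2(v)}-1\right|=\frac{|x-y|}{z-y}\le\frac{|\tilde\mu(S)-\tilde\mu(S')|}{\tilde\mu(S)}\le\frac{d_q(v)}{1-d_q(v)}.\tag{A.4}$$
Summing over $q<n$ gives $g_1(nv)/g_2(v)\to n$ for every integer $n\ge1$.

*Step 2: summation over scales.* Let $q\in\{0,1\}$, and give the subscript $i$ to the objects above at $v=2^i$. By (A.1), $\sum_i1/\Delta_i<\infty$. We claim that $\sum_id_q(2^i)<\infty$. By (A.3), it is enough that the bounded function $\sum_i\Delta_i^{-1}\mathbf 1_{S_i\cup S_i'}$ lies in $L^2(\mu)$.

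The sets $S_i\cap\{U\le2w_i\}$ are disjoint, so their contribution has squared norm at most $\sum_i1/\Delta_i$. For the remaining parts $E_i=\{U>2w_i,V\le2^i\}$ and $i\le n$,
$$\mu(E_i\cap E_n)\le2^i\Psi_0'(2w_n)\le2^{i-n}\Delta_n.$$
Their contribution therefore has squared norm at most $4\sum_i1/\Delta_i$. For $q=1$ the sets $S_i'$ are disjoint. For $q=0$ they are the mirror images of the $S_i$, and $\mu$ is symmetric. This proves the claim.

By (A.4), the numbers $g_1(2^{i+1})/(2g_1(2^i))-1$ are now absolutely summable. Hence $g_1(2^i)/2^i\to c\in(0,\infty)$. Step 1 gives $g_1(n2^i)\sim cn2^i$ for every $n$, and monotonicity gives $g_1(u)\sim cu$. Also $g_2\sim g_1$.

Finally, (A.3) applied to the indicator of $\{U\le u\}$ gives $\tilde\Psi_0(g_1(u))\sim\Psi_0(u)$. Concavity allows us to replace $g_1(u)$ by $cu$. ∎

**Construction for items 2 and 3.** We spread a change of scale over many doublings, as a potential drop is spread over resistors in series.

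Put $T_n=\int_{(0,2^{-n}]}\lambda\,\tau_0(d\lambda)$. Then $T_n\downarrow0$ and $2^nT_n\le e\,m(2^n)$. Given $n_0\ge1$, use $R=\infty$ to choose $n_0<n_1<\cdots$ with
$$T_{n_{i+1}}\le T_{n_i}/8,\qquad R_i:=\sum_{n_i\le n<n_{i+1}}\frac1{m(2^n)}\ge2^in_0.$$
Set $\ell_n=1$ for $n\le n_0$, and $\ell_{n+1}=\ell_n2^{-1/(R_im(2^n))}$ for $n_i\le n<n_{i+1}$. Thus $\ell_{n_i}=2^{-i}$. The decrements $a_n=\ell_n-\ell_{n+1}$ satisfy
$$\sum_na_n=1,\qquad\sum_n2^na_n=\infty,\qquad\sum_n(a_n/\ell_n)^2m(2^n)\le\sum_i\frac1{R_i}\le\frac2{n_0}.\tag{A.5}$$

For $\lambda\le1$, define $q=q(\lambda)$ by $2^{-q-1}<\lambda\le2^{-q}$, and put $\tilde\lambda=\lambda/\ell_q$. For $\lambda>1$ put $\tilde\lambda=\lambda$. If $i\ge0$ is least with $n<n_{i+1}$, splitting into blocks gives
$$\int_{(0,2^{-n}]}\frac{\lambda}{\ell_{q(\lambda)}^2}\,\tau_0(d\lambda)\le4^{i+1}T_n+\sum_{r\ge1}4^{i+r+1}8^{1-r}T_n\le\frac{36\,T_n}{\ell_n^2}.\tag{A.6}$$
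So the image $\tilde\tau_0$ of $\tau_0$ under $\lambda\mapsto\tilde\lambda$ is a Lévy measure. The next lemma compensates for this change at the group level.

**Lemma A.1.** *Let $\tau$ be GG with index $\alpha\in[0,1)$. There is a Lévy measure $\tilde\tau$ with $\tilde\psi/\psi\to0$ such that the laws $P_x,\tilde P_x$ of the corresponding subordinators at time $x$ satisfy the following.*

1. *For each fixed $\lambda>0$, $\mathsf H(P_\lambda,\tilde P_{\tilde\lambda})\to0$ as $n_0\to\infty$.*
2. *For $\lambda\le1$, with $b_n=a_n/\ell_q$ and $z_n=2^n\lambda$,*
$$\mathsf H^2(P_\lambda,\tilde P_{\tilde\lambda})\le C\tilde\lambda+C\sum_nb_n^2\,\omega(z_n).$$
*Here $\omega(z)=ze^{-z}$ if $\alpha=0$, $\omega(z)=\min(z,1/z)$ if $\alpha>0$, and $C$ depends only on $\tau$.*

**Proof.** Note that $\sum_{n\ge q}b_n=1$. Also $z_n\le1/2$ for $n<q$ and $z_n>1/2$ for $n\ge q$.

*Gamma case.* Here $\tau(ds)=\theta s^{-1}e^{-\zeta s}ds$. Put
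$$\ell(y)=\sum_na_n\mathbf 1\{y<2^{n+1}\},\qquad\tilde\tau(ds)=\ell(\theta\log(1/s))\,\tau(ds).$$
This measure is infinite by (A.5). Since $\ell(y)\to0$, we have $\tilde\psi/\psi\to0$.

For item 1, $\tilde\lambda=\lambda$ once $n_0$ is large. Couple the subordinators by thinning, so that their difference tends to zero in probability. For fixed $\delta>0$, the sum of the jumps exceeding $\delta$ is eventually common to both and independent of the rest. Its law has a density apart from an atom of mass $e^{-\lambda\tau(\delta,\infty)}$. Translation is continuous in $L^1$, so the limiting total variation distance is at most this mass. Let $\delta\to0$.

For item 2, replace $e^{-\zeta s}$ by $\mathbf 1\{s<1\}$. This changes each Lévy measure by a bounded mass, and hence each law by at most $C\tilde\lambda$ in total variation. The perturbed sum $\sigma$ now has Lévy density $k(s)/s$ on $(0,1)$, where $k(s)=\tilde\lambda\theta\,\ell(\theta\log(1/s))$ is nondecreasing.

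Let $\sigma^*$ be the largest jump, and let $f$ and $f^*$ be the densities of $\sigma$ and $\sigma^*$. The size-biasing identity [19, Theorem 51.1] gives, for $s<1$,
$$sf(s)=\mathbb E[k(s-\sigma);\sigma<s]\le k(s)\Pr(\sigma^*\le s)=sf^*(s).$$
Thus $d_{TV}(\sigma,\sigma^*)=\Pr(\sigma\ge1)\le\theta\tilde\lambda$. The same holds in the unperturbed model, so it remains to compare largest jumps.

In the two models, $\theta\log(1/\sigma^*)$ has hazard rates $\lambda$ and $\lambda\ell(y)/\ell_q$. For hazards $h,\tilde h$ with survival functions $S,\tilde S$, the identity $\int\frac12(h+\tilde h)\sqrt{S\tilde S}=1$ gives $\mathsf H^2=\int(\sqrt h-\sqrt{\tilde h})^2\sqrt{S\tilde S}$. In our case this is at most the squared norm, in $L^2(\lambda e^{-\lambda y/2}dy)$ on $(0,\infty)$, of
$$\frac{\ell(y)}{\ell_q}-1=\sum_{n<q}b_n\mathbf 1\{y<2^{n+1}\}-\sum_{n\ge q}b_n\mathbf 1\{y\ge2^{n+1}\}.$$
The two sums have disjoint supports. Inner products of the indicators are at most $2\min(z_n,z_{n'})$ in the first sum, and equal $2e^{-\max(z_n,z_{n'})}$ in the second. In the second, $|z_n-z_{n'}|\ge|n-n'|/2$. So (A.2) applies with $c_n^2=Cz_ne^{-z_n}$ and $\varrho=e^{-1/4}$.

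*The case $\alpha>0$.* Let $\rho$ be an independent subordinator with Lévy measure $\sum_n2^na_n\delta_{2^{-n}}$ and exponent $\chi$. Then $\mathbb E\rho(x)=x$, $\chi$ is unbounded, and $\chi(u)/u\to0$. Take $\tilde\psi=\chi\circ\psi$, so that $\tilde P_x=\mathbb EP_{\rho(x)}$.

The variance of $\rho(\lambda)$ is at most $\lambda2^{-n_0}$. The map $x\mapsto P_x$ is continuous in total variation on $(0,\infty)$, because it is a convolution semigroup with densities. This proves item 1.

For item 2, the GG and stable Lévy measures differ by a finite measure. So $P_x$ is within $Cx$, in total variation, of the law of $(\theta x/(\alpha M))^{1/\alpha}$, where $M$ is Mittag-Leffler of index $\alpha$. At a cost of $C\tilde\lambda$, it suffices to compare $M$ with $M/X$, where
$$X=\rho(\tilde\lambda)/\lambda=\sum_nN_n/z_n$$
and the $N_n\sim\mathrm{Poisson}(b_nz_n)$ are independent of one another and of $M$.

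We use two classical facts. The density $f$ of $M$ is continuous and positive on $[0,\infty)$ [18, Section 0.3]. Also $M\overset d=WE^{1-\alpha}$, with $E$ standard exponential and $W$ positive, bounded and independent of $E$ [14].

Let $L_x(y)=xf(xy)/f(y)$ be the likelihood ratio of $M/x$ to $M$, and take norms in $L^2(f)$. As a mixture of Weibull densities with bounded modes, $f$ is eventually decreasing. Hence $L_x\le Cx$ for $x\ge1$, and
$$\langle L_x,L_{x'}\rangle\le C\min(x,x'),\qquad x,x'\ge1.\tag{A.7}$$
With $\beta=1/(1-\alpha)$, we have $L_x(M)=\mathbb E[x^\beta e^{-(x^\beta-1)E}\mid M]$. This is a smooth $L^2$-valued function where $x^\beta>1/2$. Put $x_*=(3/4)^{1-\alpha}$, and let $\dot L$ be the derivative at $1$. Taylor's formula on $[x_*,2]$, and the bound $L_x\le Cx$ beyond it, give
$$\|L_x-1-(x-1)\dot L\|\le C(x-1)^2,\qquad x\ge x_*.\tag{A.8}$$

The variable $X'=\sum_{n\ge q}N_n/z_n$ has mean $1$ and variance $v=\sum_{n\ge q}b_n/z_n$. Put $r=\sum_{n<q}b_nz_n$ and $\Sigma=\sum_nb_n^2\omega(z_n)$. By Cauchy–Schwarz, $v^2+r^2\le C\Sigma$. Since the jumps are positive, $\mathbb Ee^{-s(X'-1)}\le e^{s^2v/2}$ for $s\ge0$, and so
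$$\Pr(X'<x_*)\le e^{-(1-x_*)^2/(2v)}\le C\min(v,v^2).$$

Let $A=\{X'\ge x_*,\ \sum_{n<q}N_n\le1\}$. Then $\Pr(A^c)\le Cv^2+r^2\le C\Sigma$. From $(\sqrt{a+b}-1)^2\le2(a-1)^2+2b$,
$$\mathsf H^2(M,M/X)\le2\big\|\mathbb E[L_X;A]-1\big\|^2+2\Pr(A^c).$$
Moreover,
$$\mathbb E[L_X;A]=e^{-r}\,\mathbb E[L_{X'};X'\ge x_*]+e^{-r}\sum_{n<q}b_nz_n\,\mathbb E[L_{X'+1/z_n};X'\ge x_*].$$
The first term is within $Cv+r$ of $1$ in norm. This follows from (A.8) and $|\mathbb E[X'-1;X'\ge x_*]|\le\Pr(X'<x_*)$. By (A.7) and (A.2), the squared norm of the second term is at most
$$C\sum_{n,n'<q}b_nb_{n'}\min(z_n,z_{n'})\le C\Sigma.$$
Thus $\mathsf H^2(M,M/X)\le C\Sigma$. ∎

**Proof of Theorem 3.1, items 2 and 3.** Apply Lemma A.1 to each $\tau_j$. We first check that
$$\int_{(0,1]}b_n^2\,\omega(2^n\lambda)\,\tau_0(d\lambda)\le C(a_n/\ell_n)^2m(2^n).\tag{A.9}$$
On $\lambda\le2^{-n}$, use $\omega(z)\le z$, (A.6) and $2^nT_n\le e\,m(2^n)$.

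On $\lambda>2^{-n}$ we have $b_n\le a_n/\ell_n$. In the gamma case the integral of $\omega(2^n\lambda)$ is at most $m(2^n)$. Otherwise, since $\tau_0(2^{-q-1},2^{-q}]\le Cm(2^q)$, it is at most $C\sum_{0\le q<n}2^{q-n}m(2^q)$. This is at most $Cm(2^n)$ by regularity, which proves (A.9).

The vectors of local rates $(B_j(\{Y_l\}))_{j\in[J]}$ form a Poisson process with intensity $\nu=\int\bigotimes_jP_{j,\lambda}\,\tau_0(d\lambda)$. In the perturbed model the intensity is $\tilde\nu=\int\bigotimes_j\tilde P_{j,\tilde\lambda}\,\tau_0(d\lambda)$. The data arise from these vectors through the same kernel in both models. For $0\le r\le n_0$, Lemma A.1 with (A.5), (A.6) and (A.9) gives
$$d_{TV}(\mathbb P,\tilde{\mathbb P})^2\le\mathsf H^2(\nu,\tilde\nu)\le\sum_j\int_{\lambda>2^{-r}}\mathsf H^2(P_{j,\lambda},\tilde P_{j,\tilde\lambda})\,\tau_0(d\lambda)+CT_r+\frac C{n_0}.$$
Let $n_0\to\infty$, using item 1 of the lemma and dominated convergence. Then let $r\to\infty$. ∎

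### A.2. Results in Section 4

Until the end of the proof of Theorem 4.1, write $m=m_p$, $\Psi(u)=\sum_l(1-e^{-up_l})$ and $\mathcal D=s\,\partial/\partial s$.

Regularity and the monotonicity of $m(u)/u$ give $m(as)\asymp m(s)$ for $s\ge1$, uniformly for $a$ in compact subsets of $(0,\infty)$. Since $x^re^{-x}\le C_rxe^{-x/2}$ for $r\ge1$, it follows that
$$|\mathcal Dm|+|\mathcal D^2m|\le Cm\quad\text{on }[1,\infty).\tag{A.10}$$

Give the draws independent unit exponential waiting times. Species $l$ then arrives as a Poisson process of rate $p_l$. Near the threshold, the errors of successive doublings need not be absolutely summable. The following lemma supplies the required cancellation, through a martingale–coboundary decomposition in the spirit of Gordin [10].

**Lemma A.2.** *Let $\Pi_l$ be independent Poisson processes of rates $p_l$ relative to a filtration $(\mathcal F_x)$. Let $K(x)=\#\{l:\Pi_l(x)>0\}$ and $\eta(x)=(K(x)-\Psi(x))/m(x)$. Let $s_i$ be increasing finite stopping times with $s_{i+1}/s_i\to2$ a.s. Then:*

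1. *$\sum_i\eta(s_i)^2<\infty$ a.s.*
2. *If $\sum_i\log^2(s_{i+1}/(2s_i))<\infty$ a.s., then $\sum_i\eta(s_i)$ converges a.s.*

**Proof.** The processes $M_l(x)=1-e^{p_lx}\mathbf 1\{\Pi_l(x)=0\}$ are independent centred martingales with variances $e^{p_lx}-1$. Put
$$Q(x,s)=\sum_le^{-p_ls}M_l(x),\qquad G_n(x,s)=\frac{Q(x,2^ns)}{m(2^ns)},\qquad G=\sum_{n\ge0}G_n.$$
Then $G_0(s,s)=\eta(s)$. For $s\ge1$, $x\le3s/2$ and $r\in\{0,1,2\}$,
$$\mathbb E(\mathcal D^rQ(x,s))^2\le C\sum_l(1+p_ls)^4\,p_lx\,e^{-p_ls/2}\le Cx\Psi'(s/4)\le C\frac xs\,m(s).$$
By (A.10) and regularity, $\mathbb E(\mathcal D^rG_n(x,s))^2\le C2^{-n}/m(s)$ in the same range.

For $a=1.1^q$ with $q\ge0$, define
$$\Gamma_q=\sum_{n\ge0}\ \sup_{x\le1.5a,\ a\le s\le1.1a}\big(|G_n|+|\mathcal DG_n|\big).$$
Apply the inequality $\sup g^2\le C\int_a^{1.1a}(g^2+(\mathcal Dg)^2)\,ds/s$ in $s$, Doob's inequality in $x$, and Minkowski's inequality in $n$. This gives $\mathbb E\Gamma_q^2\le C/m(1.1^q)$, and hence
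$$\mathbb E\sum_q\Gamma_q^2<\infty.\tag{A.11}$$
These boxes cover $\{s\ge1,\ x\le1.3s\}$. Each interval $[a,1.1a]$ eventually contains at most one $s_i$, so item 1 follows.

For item 2, the identity $G(s,s)=\eta(s)+G(s,2s)$ gives
$$\begin{aligned}\eta(s_i)={}&[G(s_i,s_i)-G(s_i,2s_{i-1})]\\&+[G(s_i,2s_{i-1})-G(s_{i-1},2s_{i-1})]\\&+[G(s_{i-1},2s_{i-1})-G(s_i,2s_i)].\end{aligned}$$
For large $i$, the first bracket is at most $|\log(s_i/(2s_{i-1}))|$ times the largest $\Gamma_q$ whose interval meets the segment between $s_i$ and $2s_{i-1}$. It is absolutely summable by Cauchy–Schwarz and (A.11). The third bracket telescopes, and $G(s_i,2s_i)\to0$.

The second bracket eventually equals
$$d_i=\mathbf 1\{s_{i-1}\ge\max(1,1.5s_{i-2})\}\,\big[G(s_i\wedge2.5s_{i-1},2s_{i-1})-G(s_{i-1},2s_{i-1})\big].$$
The indicator places the retained parameters $2s_{i-1}$ in distinct intervals, so $\sum_id_i^2\le4\sum_q\Gamma_q^2$. Both the indicator and the parameter are $\mathcal F_{s_{i-1}}$-measurable. Optional stopping therefore gives $\mathbb E[d_i\mid\mathcal F_{s_{i-1}}]=0$. The partial sums of the $d_i$ form an $L^2$-bounded martingale, which converges. ∎

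**Proof of Theorem 4.1.**

*Step 1: a law of large numbers.* Let $K(u,v)$ count the species seen in sequence 1 by time $u$ or in sequence 2 by time $v$. With $w=u+v$, it has mean $\Psi(w)$ and variance $\Psi(2w)-\Psi(w)\le m(w)$.

Fix rationals $a,b\ge0$ with $a+b>0$. Chebyshev's inequality, (A.1) and Borel–Cantelli give
$$K(a2^n,b2^n)-\Psi((a+b)2^n)=o(m(2^n))\quad\text{a.s.}$$
For fixed $\delta\ne0$ we have $|\Psi(we^\delta)-\Psi(w)|\asymp m(w)$. Since $K$ is monotone in both arguments, a sandwich between grid points yields
$$\Psi^{-1}(K(u,v))\sim u+v\quad\text{a.s. as }u+v\to\infty.\tag{A.12}$$
In particular, each list reaches its $k$th species at a time asymptotic to $\Psi^{-1}(k)$, and
$$\Psi^{-1}(k\oplus k')\sim\Psi^{-1}(k)+\Psi^{-1}(k'),\qquad k,k'\to\infty.\tag{A.13}$$
Let $u_i,v_i$ be the times at which the two lists reach $k_i$ species, and put $w_i=u_i+v_i$. Eventually $k_{i+1}=K(u_i,v_i)$, so $u_{i+1}\sim v_{i+1}\sim w_i$. All three sequences have successive ratios tending to $2$.

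*Step 2: three discovery processes.* Lemma A.2 applies to sequence 1 at the times $u_i$, with all of sequence 2 included in $\mathcal F_0$. These are stopping times because $k_{i+1}$ is known at time $u_i$. It applies in the same way to sequence 2 at the times $v_i$.

For a third process, read sequence 1 up to $u_0$, then sequence 2 up to $v_0$, then sequence 1 from $u_0$ to $u_1$, and so on. Each step takes the next unused pair of waiting time and label from one of two independent i.i.d. sequences. The choice of sequence depends only on the past, so the pairs obtained are again i.i.d. The $w_i$ are stopping times for this process, and it has seen $K(u_i,v_i)$ species at time $w_i$.

Write $\eta_1,\eta_2,\eta_3$ for the three error processes.

*Step 3: convergence along the doublings.* For large $i$,
$$\Psi(u_{i+1})+m(u_{i+1})\eta_1(u_{i+1})=k_{i+1}=\Psi(w_i)+m(w_i)\eta_3(w_i).$$
By (A.10), as $\delta\to0$ we have $\Psi(we^\delta)-\Psi(w)=m(w)\delta(1+O(\delta))$ and $m(we^\delta)=m(w)(1+O(\delta))$, uniformly for large $w$. Since $\delta_i:=\log(u_{i+1}/w_i)\to0$, this gives
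$$\delta_i=\eta_3(w_i)-\eta_1(u_{i+1})+O\big(\eta_3(w_i)^2+\eta_1(u_{i+1})^2\big).\tag{A.14}$$
The analogous formula holds for $\delta_i'=\log(v_{i+1}/w_i)$. Also
$$\log\frac{w_{i+1}}{2w_i}=\log\frac{e^{\delta_i}+e^{\delta_i'}}2=\frac{\delta_i+\delta_i'}2+O(\delta_i^2+\delta_i'^2).\tag{A.15}$$

By item 1 of Lemma A.2, $\delta_i$ and $\delta_i'$ are square summable. Hence the hypothesis of item 2 holds for $(w_i)$. It then holds for $(u_i)$ and $(v_i)$ as well, because $u_{i+1}=w_ie^{\delta_i}$ and $v_{i+1}=w_ie^{\delta_i'}$. Item 2 and (A.14) now show that the series with terms (A.15) converges. Therefore
$$\Psi^{-1}(k_i)/2^i\to c\in(0,\infty)\quad\text{a.s.}$$

*Step 4: interpolation.* For $k_i\le k<k_{i+1}$, put $y=\Psi^{-1}(k)/(c2^i)$ and $y_n=1+\sum_{r\le n}e_r2^{-r}$. Let $x_n$ be the value of $x$ after $n$ steps of the algorithm. For each fixed $n$, uniformly in $k$ as $i\to\infty$,
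$$\Psi^{-1}(x_n)=c2^i(y_n+o(1)),\qquad y_n-o(1)\le y\le y_n+2^{-n}+o(1).$$
This holds for $n=0$ by Step 3. By (A.13), the next step compares $y$ with $y_n+2^{-n-1}+o(1)$, and either outcome preserves both statements.

Since $0\le\hat n(k)/2^i-y_n\le2^{-n}$, we conclude that $\hat n(k)\sim\Psi^{-1}(k)/c$. Finally, (A.12) with $v=0$ and the strong law for the waiting times give $\Psi^{-1}(D_n)\sim n$ for any i.i.d. sequence from $p$. Take $\Lambda=1/c$. ∎

**Proof of Corollary 4.1.** Return to $m(u)=u\Psi_0'(u)$. By Campbell's formula, $m_B(u)=\sum_lu\lambda_le^{-u\lambda_l}$ has mean $m(u)$ and variance at most $m(u)$. Borel–Cantelli gives $m_B(2^n)\sim m(2^n)$ a.s. Since $m_B(u)/u$ decreases and $m$ is regular, $m_B\asymp m$ on $[1,\infty)$. Thus $\bar B_0$ satisfies the hypothesis of Theorem 4.1 almost surely, and item 1 follows from (2.1).

By item 1 and (2.2), $\hat n(K_j(zt))/\hat n(K_j(t))-\psi_j(zt)/\psi_j(t)\to0$ uniformly on $[0,1]$. The same then holds for $\hat\psi_t(z)-\psi_j(zt)/\psi_j(t)$. Every Laplace exponent $\chi$ is analytic on $\operatorname{Re}z>0$ and satisfies $|\chi(z)|\le C(1+|z|)\chi(1)$ there, with $C$ absolute. By Vitali's theorem, the difference and all its derivatives tend to zero on that half-plane. With (2.2), this proves item 2.

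The first reads of the groups are i.i.d. from $\bar B_0$, so Theorem 4.1 gives $\hat n(k_J^*)/J\to\Lambda$. Both $\hat p$ and $(X_{j,l}(t)/\xi_j(t))_l$ converge to the weights of $\bar B_0$ in $\ell^1$, by the strong law and Scheffé's lemma. Item 3 follows. ∎

**Proof of Proposition 4.1.** We follow the testing method of [8]. Write $\phi=(\alpha_j,\theta_j)_{j=0}^J$.

With probability tending to one, the table has at most $t^2$ reads. Its likelihood is a finite sum of positive terms over latent allocations [13, Appendix B.1]. The factors of each term that depend on $\phi$ are $e^{-\Psi_0(\sum_j\psi_j(t))}$, powers of $\theta_j$, $1+t$ and $1+\sum_j\psi_j(t)$, and rising factorials of $1-\alpha_j$. Their total degree is $O(t^2)$, so each term has logarithmic gradient $O(t^3)$ near $\phi^*$. Integrating over a ball of radius $t^{-4}$ shows that the prior-averaged likelihood ratio eventually exceeds $t^{-D}$, where $D=8J+9$.

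By Fubini's theorem, we may therefore discard any set of prior mass $o(t^{-D})$. We may also discard any set that can be tested against $\phi^*$ with level $o(1)$ and type II error $o(t^{-D})$. The first rule removes $\{c>t^{\kappa/2}\}$, where $c=\theta_0/\alpha_0$.

Thinning the table to efforts $\mathbf s\in[0,t]^J$ leaves a Poisson number of species with mean $\Phi(\mathbf s)=\Psi_0(\sum_j\psi_j(s_j))$. We use the vectors $t\mathbf e_j$ and $t\mathbf e_j/2$, together with $s_1\mathbf e_1$, $s_2\mathbf e_2$ and their sum, where
$$\psi_1^*(s_1)=\psi_2^*(s_2)=\min(\psi_1^*(t),\psi_2^*(t)).$$
At each of these vectors, $\Phi^*\ge t^\kappa/C$.

A Poisson variable $N$ satisfies $\Pr(|\sqrt N-\sqrt{\mathbb EN}|>x)\le2e^{-x^2}$. The second rule therefore leaves only parameters with $\Phi/\Phi^*=1+O(\delta_t)$ at all these vectors. Since $|\Psi_0(u)-cu^{\alpha_0}|\le c$, such parameters satisfy
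$$c\Big(\sum_j\psi_j(s_j)\Big)^{\alpha_0}=(1+O(\delta_t))\,c^*\Big(\sum_j\psi_j^*(s_j)\Big)^{\alpha_0^*}$$
at each of them.

As $2\min(a,b)\le a+b\le2\max(a,b)$, the last three vectors give $\alpha_0=\alpha_0^*+O(\delta_t)$. The others then give $\psi_j(t)/\psi_j(t/2)=2^{\alpha_j^*}+O(\delta_t)$. Because $\psi_j(t)=\theta_j\int_0^t(1+s)^{\alpha_j-1}ds$, this ratio increases with $\alpha_j$, and it equals $2^{\alpha_j}+O(t^{-\alpha_j})$ near $\alpha_j^*$. Hence $\alpha_j=\alpha_j^*+O(\delta_t)$. ∎
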